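# Block models are the only obstruction to efficient level set estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of the level sets of a matrix from noisy and partial observations. When the matrix is bi-isotonic up to permutations, Graf, Carpentier and Verzelen showed that a polynomial-time estimator misclassifies only a near-linear number of entries. Under the planted clique hypothesis, we determine all the models in which this happens. Here a model is any family of matrices closed under permuting, deleting and duplicating rows and columns. If it does not contain a block model with arbitrarily many communities, then, unconditionally, each level set of an $n\times n$ matrix can be estimated in polynomial time, at any fixed tolerance, with $O(n^{1+\kappa})$ errors for every $\kappa>0$. If it does, the hypothesis rules out $O(n^{3/2-\gamma})$ errors for every $\gamma>0$. No ordering, smoothness, rank or entropy assumption is made. As applications, we obtain the minimax exponent in polynomial time for crowdsourcing with hidden types of experts and questions, and we characterize the multi-skill models that have a statistical-computational gap.

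## 1 Introduction

Many data sets record the interactions of two populations. In crowdsourcing, $n$ experts face $d$ questions, and $M_{ij}$ is the probability that expert $i$ solves question $j$. In a tournament, $M_{ij}$ is the probability that $i$ defeats $j$. Each entry is observed at most a few times, so some structure is needed. It usually takes the form $M_{ij}=\phi(x_i,y_j)$, where $x_i$ and $y_j$ are latent and $\phi$ lies in a given class.

Two families of such models have been studied in depth. In permutation-based models, $\phi$ is monotone in two real variables, so that $M$ is bi-isotonic up to permutations. For square and fully observed matrices, the minimax squared Frobenius risk is then of order $n$ up to logarithms [1]. Much effort has gone into approaching it in polynomial time [2–5]. In block models, $\phi$ only records whether $x_i=y_j$. The minimax risk is again near-linear, but there is strong evidence that efficient methods are far from it when the communities are numerous [6–8].

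### 1.1 Which level sets can be localized?

Fix a threshold $p$ and a tolerance $h>0$ with $[p-h,p+h]\subset[0,1]$. Following Graf, Carpentier and Verzelen [9], we assess a matrix $\hat R\in\{0,1\}^{n\times d}$ by
$$\mathrm{err}_{p,h}(\hat R)=\#\{(i,j):M_{ij}\ge p+h,\ \hat R_{ij}=0\}+\#\{(i,j):M_{ij}\le p-h,\ \hat R_{ij}=1\}.$$
For permuted bi-isotonic matrices, these authors attain the minimax rate for this loss in polynomial time, up to logarithms. Their procedure sorts the experts, and so depends on the existence of a single ranking. This leaves two questions.

(a) Is the ranking the reason why there is no computational gap? What happens with several rankings, or with none?

(b) Can one tell from the description of a model whether its level sets can be estimated efficiently?

### 1.2 Our contribution

We answer both questions for all latent variable models at once. **Under the planted clique hypothesis, a near-linear error can be achieved in polynomial time for all level sets of a model if and only if the model does not contain a block model.** Moreover, the worst exponent over $(p,h)$ is either at most $1$ or at least $3/2$.

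The hardness of block models is expected, and our reduction uses known techniques. The main result is the converse, which is unconditional: nothing else causes hardness. Even the statistical part of this statement needs a proof, since we assume no bound on the entropy of the model.

The criterion is easy to apply. For instance, let $S$ and $S'$ be two binary bi-isotonic matrices, permuted in unrelated ways. The models $M=(S+2S')/3$ and $M=(S+S')/2$ both have a near-linear minimax risk. The first can be estimated in polynomial time with error $n^{1+\kappa}$, whereas the second requires $n^{3/2-o(1)}$.

The proof rests on a structure theorem for real matrices without block patterns (Proposition 4.1). It allows an algorithm that only sees the matrix at a bounded resolution to cover it by nearly constant rectangles of near-linear total perimeter.

### 1.3 Organization and notation

Section 2 defines the setting and Section 3 states the results. Section 4 describes the estimator, and Section 5 discusses related work. The proofs are in the appendix.

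We write $N=n+d$ and $L=1+\lceil\log_2N\rceil$. A *rectangle* is a product $B=E\times Q$ of a set of rows and a set of columns, not necessarily consecutive. Its *perimeter* is $\mathrm{per}(B)=|E|+|Q|$. The entrywise product of matrices is $X\circ S$, and $\langle X,S\rangle=\sum_{ij}X_{ij}S_{ij}$.

## 2 Preliminaries

### 2.1 Problem formulation

Let $M\in[0,1]^{n\times d}$ and $\lambda\in(0,1]$. The numbers of observations of the entries are independent. They are either all Poisson$(\lambda)$, as in [9], or all Bernoulli$(\lambda)$. Each observation of $(i,j)$ equals $M_{ij}$ plus an independent centered $\sigma^2$-subGaussian noise, whose law may depend on the entry. We put $\bar\sigma=\sigma\vee1$.

To compare exponents, we use two reference settings with $n=d$ and $\lambda=1$.

- **(S1)** Each entry is observed once and $\sigma=2$. Risks are maximized over the noise laws.
- **(S2)** Sampling is Poisson and the noise is Gaussian with variance $\log^3n$.

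A **model** is a family $\mathbb C$ of matrices, of all sizes and with entries in $[0,1]$, with the following property. If $M\in\mathbb C$, then $(M_{i_kj_l})_{k,l}\in\mathbb C$ for all finite sequences of rows $(i_k)$ and columns $(j_l)$, repetitions allowed. For any class of functions $\phi$, on any latent spaces, the matrices $(\phi(x_i,y_j))$ form a model.

### 2.2 Block-free models and reduction to a modulus

We say that $\mathbb C$ **contains a block model** if there are $a\ne b$ in $[0,1]$ such that, for all $K$ and all $\eta>0$, some $K\times K$ matrix of $\mathbb C$ is entrywise within $\eta$ of the matrix with $b$ on the diagonal and $a$ elsewhere. Duplicating rows and columns then produces $K$ communities of any sizes. Otherwise $\mathbb C$ is **block-free**.

We need a quantitative version. A *modulus* is a function $s:(0,1]\to\mathbb N$ with $s(\varepsilon)\ge2/\varepsilon$. A matrix $F$ with entries in $[0,1]$ **has modulus $s$** if there are no $\varepsilon$, $a\in[0,1]$ and entries $(i_k,j_k)$, $1\le k\le s(\varepsilon)$, such that
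$$|F_{i_kj_k}-a|>\varepsilon\ \text{ for all }k,\qquad |F_{i_kj_l}-a|\le1/s(\varepsilon)\ \text{ for all }k\ne l.\tag{1}$$
This property passes to submatrices and to the transpose.

**Lemma 2.1.** *The matrices of a block-free model have a common modulus.*

To handle small tolerances, we only constrain the *clipped matrix*
$$F_{p,h}(M)=\Big(0\vee\frac{M_{ij}-p+h}{2h}\wedge1\Big)_{ij}.$$
It ignores how $M$ behaves outside $[p-h,p+h]$. Note that $F_{1/2,1/2}(M)=M$.

## 3 Main results

### 3.1 Computational lower bound

We use the **planted clique hypothesis** in the following form. For every $\gamma'\in(0,1/2)$, no randomized polynomial-time test distinguishes, with vanishing error probabilities, $G(m,1/2)$ from the same graph with a clique planted on $\lceil m^{1/2-\gamma'}\rceil$ random vertices.

**Theorem 3.1.** *Assume the planted clique hypothesis. Let $\mathbb C$ contain a block model with values $a\neq b$, and put $p=(a+b)/2$ and $h=|b-a|/3$. In each of (S1) and (S2), and for every $\gamma>0$, no randomized polynomial-time estimator satisfies $\sup_{M\in\mathbb C}\mathbb E\,\mathrm{err}_{p,h}(\hat R)=O(n^{3/2-\gamma})$.*

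### 3.2 Estimation in block-free models

The next theorem is our main result. It concerns the procedure `FlatCover` of Section 4, which uses nothing about the model except a modulus.

**Theorem 3.2.** *Fix a modulus $s$ and $\varepsilon,\kappa\in(0,1)$. There is a constant $C=C(s,\varepsilon,\kappa)$ such that the following holds for all $n,d,\lambda,\sigma,p,h$. If $F=F_{p,h}(M)$ has modulus $s$, then, with probability at least $1-N^{-3}$, the output $\hat F$ of `FlatCover` satisfies*
$$\#\{(i,j):|\hat F_{ij}-F_{ij}|>\varepsilon\}\le C\,\bar\sigma^2\,\frac{N^{1+\kappa}\log^{12}N}{\lambda h^2}.$$
*The running time is at most $C$ times a polynomial in $N$ of universal degree.*

Since $\kappa$ is arbitrary, we drop the logarithm from now on. The two theorems combine as follows.

**Theorem 3.3 (Dichotomy).** *Let $\mathbb C$ be any model, and consider (S1) or (S2).*

1. *If $\mathbb C$ is block-free, then for all fixed $p$, $h$ and $\kappa>0$, some polynomial-time estimator satisfies $\sup_{M\in\mathbb C}\mathbb E\,\mathrm{err}_{p,h}(\hat R)=O(n^{1+\kappa})$.*
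2. *Otherwise, under the planted clique hypothesis, there is a pair $(p,h)$ for which no polynomial-time estimator achieves $O(n^{3/2-\gamma})$, for any $\gamma>0$.*

### 3.3 Consequences

For models with finitely many values, the dichotomy decides whether the Frobenius loss has a statistical-computational gap.

**Corollary 3.4.** *Let the entries of $\mathbb C$ lie in a fixed finite set, and let $\mathbb C$ have at most $\exp(n^{1+o(1)})$ matrices of size $n\times n$. In (S1), the minimax value of $\mathbb E\|\hat M-M\|_F^2$ is at most $n^{1+o(1)}$. If $\mathbb C$ is block-free, the risk $O(n^{1+\kappa})$ is achievable in polynomial time for every $\kappa>0$. If not, under the planted clique hypothesis, $O(n^{3/2-\gamma})$ is not achievable in polynomial time for any $\gamma>0$.*

The next result only restricts the shapes of the level sets near $p$, and it is uniform in $h$ and $\lambda$.

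**Corollary 3.5.** *Fix $k\geq 2$ and $\kappa>0$. Assume that none of the matrices $(\mathbf 1\{M_{ij}\ge t\})$, $|t-p|<h$, has a $k\times k$ submatrix equal, up to permutations, to the identity or to its complement. Then a polynomial-time estimator satisfies*
$$\mathbb E\,\mathrm{err}_{p,h}(\hat R)\le C_{k,\kappa}\,\bar\sigma^2\,\frac{N^{1+\kappa}}{\lambda h^2}.$$
*This applies with $k=T^2+1$ if the experts and the questions each have $T$ unknown types, and each of the $T^2$ blocks of $M$ is bi-isotonic up to its own permutations.*

These classes contain the permuted bi-isotonic matrices. By the minimax lower bound of [9], the rate is therefore optimal up to the factor $N^\kappa$, for Poisson sampling with $\sigma\ge1$ and $\lambda h^2\le c\sigma^2$, whenever it is below $nd$.

Finally, suppose that expert $i$ has $r$ skills $x_i\in\mathbb R^r$, that question $j$ has $r$ requirements $y_j\in\mathbb R^r$, and that success depends on which requirements are met:
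$$M_{ij}=\varphi\big(\mathbf 1\{x_{i1}\ge y_{j1}\},\dots,\mathbf 1\{x_{ir}\ge y_{jr}\}\big),\qquad\varphi:\{0,1\}^r\to[0,1].\tag{2}$$
A *subcube* of $\{0,1\}^r$ is a set obtained by fixing some coordinates.

**Corollary 3.6.** *For each fixed $\varphi$, the model (2) satisfies the assumptions of Corollary 3.4. It is block-free if and only if every nonempty set $\varphi^{-1}(a)$ is a subcube.*

For example, every injective $\varphi$ gives the exponent $1$. The conjunctive rule $\varphi(w)=w_1w_2$ has a gap of at least $n^{1/2-o(1)}$.

## 4 Description of the algorithm

In this section and in Appendices A and B, $F$ has modulus $s$. A rectangle is *$(a,\varepsilon)$-flat* if $|F_{ij}-a|\le\varepsilon$ for all its entries. It is *$\varepsilon$-flat* if this holds for some $a\in[0,1]$.

### 4.1 Intuition behind `FlatCover`

Put $\tau=\bar\sigma^2L/(\lambda h^2)$. We will see that a semidefinite test can confirm that a rectangle of perimeter $m$ is flat, up to about $\tau m$ exceptional entries. It is thus enough to find a cover of the matrix by such rectangles, with total perimeter close to $N$.

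We proceed greedily. Let $\mu$ be the uniform distribution on the entries not yet covered. The following result says that we can either zoom in on a rectangle where these entries are denser, or cover a fixed fraction of them at once.

**Proposition 4.1 (Structure).** *For $\varepsilon,\kappa\in(0,1]$, there is $\delta=\delta(s,\varepsilon,\kappa)>0$ with the following property. Let $\mu$ be a probability on the entries of $F$. Let $\omega$ be a probability on the disjoint union of its rows and columns, and write $\omega(E\times Q)=\omega(E)+\omega(Q)$. If*
$$\mu(B)\le\omega(B)^{1+\kappa}\quad\text{for every rectangle }B,\tag{3}$$
*then some $\varepsilon$-flat rectangle $B$ has $\mu(B)\ge\delta$.*

The measure $\mu$ may be supported on a vanishing fraction of the entries. For product measures, the proposition gives a regularity lemma.

**Corollary 4.2.** *For $\zeta\in(0,1)$, there is an integer $J=J(s,\zeta)$ with the following property. For all probabilities $\alpha$ on $E$ and $\beta$ on $Q$, the rectangle $E\times Q$ contains at most $J$ disjoint $\zeta$-flat rectangles of total $\alpha\otimes\beta$-measure at least $1-\zeta$.*

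Since $\delta$ does not depend on the dimensions, it suffices to examine $F$ at a bounded resolution. We group the rows and columns into a bounded number of cells and search over unions of cells. A rectangle that looks flat at this resolution becomes flat once a small weight of rows and columns is removed (Lemma A.1). This last step fails in a block model, where many small communities can hide in such a rectangle.

### 4.2 Tuning parameters and tests

Given $s,\varepsilon,\kappa$, define successively
$$\eta=\frac1{4s(\varepsilon)},\qquad s'=s(\eta),\qquad\delta=\delta\Big(s,\frac1{4s'},\kappa\Big),\qquad\zeta=\frac1{\lceil10^5s'^3/\delta^2\rceil},\qquad J=J(s,\zeta),$$
and $D=140^2J^4\zeta^{-6}\tau$. The data are summarized by
$$Y_{ij}=\frac1{2\lambda h}\sum_{y}(y-p+h),$$
where $y$ runs over the observations of $(i,j)$.

For $B=E\times Q$, let $\Gamma(B)$ be the set of nonnegative matrices on $B$ of the form $X_{ij}=\langle x_i,y_j\rangle$, for Euclidean vectors $x_i,y_j$ of norm at most $1$. Let $\Gamma(B;u,v)$ be defined by the additional constraints $\sum_i\|x_i\|^2\le u$ and $\sum_j\|y_j\|^2\le v$. These sets are convex and are described by semidefinite constraints. The indicator of a $u\times v$ subrectangle lies in $\Gamma(B;u,v)$. Taking tensor products shows that both sets are stable under entrywise multiplication by an element of $\Gamma(B)$.

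A *test* is a pair $(S,\Delta)$, where $S$ is a nonnegative matrix on $B$ and $\Delta>0$. For $a\in[0,1]$ and $t>0$, we say that $X\in\Gamma(B)$ *passes it at $(a,t)$* if
$$\langle a-t-Y,X\circ S\rangle\le\Delta\ \text{ when }a-t>0,\qquad\langle Y-a-t,X\circ S\rangle\le\Delta\ \text{ when }a+t<1.$$
We use two families of tests, where $m=\mathrm{per}(B)$.

- **Fine tests:** $S\in\Gamma(B;u,v)$ and $\Delta=40L^2(\sqrt{\tau muv}+\tau m)$, for integers $1\le u\le|E|$ and $1\le v\le|Q|$.
- **Coarse tests**, given probabilities $\alpha,\beta$ on $E,Q$: $S_{ij}=\alpha_i\beta_jX'_{ij}$ with $X'\in\Gamma(B)$, and $\Delta=\zeta^3/J^2$.

### 4.3 The `Cells` routine

This routine computes a rough estimate of $F$ on $B$ and clusters its rows and columns.

> **`Cells`$(B,\alpha,\beta)$**
>
> 1. Find matrices $X^a\in\Gamma(B)$, for $a\in\{\zeta,2\zeta,\dots,1\}$, such that $X^a$ passes all coarse tests at $(a,2\zeta)$, and
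> $$J\sum_aX^a_{ij}\le1\ \text{ on }B,\qquad J\sum_a\sum_{ij}\alpha_i\beta_jX^a_{ij}\ge1-\zeta.$$
> 2. Set $\tilde F=J\sum_aaX^a$.
> 3. Partition the rows into at most $2^J$ cells by a $6$-approximation algorithm for metric $k$-median [10], with $k=2^J$, weights $\alpha$ and distances $\sum_j\beta_j|\tilde F_{ij}-\tilde F_{i'j}|$. Partition the columns likewise.

A subrectangle of $B$ is *cellular* if both its sides are unions of cells. The number of cellular rectangles is bounded in terms of $J$.

### 4.4 Zooming and covering

> **`FindRectangle`$(U)$**
>
> 1. Set $B=[n]\times[d]$.
> 2. Let $\mu$ be uniform on $U\cap B$, with marginals $\alpha,\beta$. Run `Cells`$(B,\alpha,\beta)$.
> 3. If some cellular $B'$ has $\mu(B')>(\mathrm{per}(B')/\mathrm{per}(B))^{1+\kappa}$, set $B=B'$ and return to Step 2.
> 4. Try every cellular $B'=E'\times Q'$ with $\mu(B')\ge\delta$ and every multiple $a\in[0,1]$ of $1/(4s')$. Look for $X\in\Gamma(B)$ passing all fine tests at $(a,\eta)$, and for vectors $f,g\ge0$, such that
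> $$X_{ij}\ge1-f_i-g_j\ \text{ on }B',\qquad\sum_{i\in E'}\alpha_if_i+\sum_{j\in Q'}\beta_jg_j\le\delta/8.$$
> 5. For the first solution found, return $a$ and $\hat B=\{i\in E':f_i\le1/4\}\times\{j\in Q':g_j\le1/4\}$.

> **`FlatCover`**
>
> 1. Set $U=[n]\times[d]$ and $\hat F=0$.
> 2. While $|U|\ge DN^{1+\kappa}$: compute $(a,\hat B)=$ `FindRectangle`$(U)$, set $\hat F=a$ on $U\cap\hat B$, and remove $\hat B$ from $U$.
> 3. Return $\hat F$.

If a routine finds no solution, the procedure stops and returns the current $\hat F$.

**Computational complexity.** Each zoom strictly shrinks $B$, and each round removes an entry from $U$. Hence $O(N^3)$ convex programs are solved. Each test imposes linear constraints on $X$, and the most violated test is found by at most $2nd$ semidefinite programs in $S$. The ellipsoid method therefore applies [11]. As is customary, we treat these programs as solved exactly. The loop is only entered when $\tau\le N$, so inverse polynomial errors in the constraints would only affect constants.

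## 5 Discussion

### 5.1 Connection to the ranking literature

For permuted bi-isotonic matrices, the result of [9] remains sharper than ours. It has a power of $\log N$ in place of $N^\kappa$, and its algorithm is much faster. Our constants are very large, and the purpose of `FlatCover` is to locate the boundary of polynomial-time estimation.

The hidden-type model of Corollary 3.5 has bounded permutation rank in the sense of [12]. The best polynomial-time guarantee we know of for it comes from singular value thresholding and has exponent $3/2$, which Corollary 3.5 lowers to $1$ for level sets. Conversely, the exponent $3/2$ in Theorem 3.3 cannot be raised in general. Two-valued block models have nuclear norm at most $2n$, and singular value thresholding attains this exponent for them [13].

### 5.2 Origin of the arguments

Binary matrices without a large identity or complemented identity have been studied in other contexts. They are the classes of bounded star number in active learning [14]. Atminas [15] showed that they split into boundedly many blocks, each a permuted staircase; see also [16]. The device of enlarging a pattern by one row and one column, used in Appendix A.2, appears in his proof. Passing from almost homogeneous to homogeneous rectangles is a theme of distal regularity [17]. Proposition 4.1 differs in allowing real entries and measures that are not products. It does not reduce to the binary case, because a level set of a block-free matrix can contain arbitrarily large identities.

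Extracting an expander by maximizing a density ratio is a known technique in extremal graph theory [18]. The control of semidefinite relaxations by Grothendieck's inequality follows [19]. The lower bound combines the subsampling of [20] with the rejection sampling of [21, 22].

### 5.3 Open questions

We do not know whether $N^\kappa$ can be replaced by a power of $\log N$ in every block-free model. Nor do we determine the exponent of each model that contains a block model. Finally, the constant in Theorem 3.2 depends on $\varepsilon$. The theorem therefore does not give the Frobenius rate of models with a continuum of values, such as the full bi-isotonic model.

## Appendix A. Structure of matrices with a modulus

### A.1 From almost flat to flat rectangles

**Lemma A.1.** *Let $\alpha,\beta$ be nonnegative weights on $E,Q$, let $a\in[0,1]$ and let $\varepsilon\in(0,1]$. There is a possibly empty $(a,\varepsilon)$-flat rectangle $E'\times Q'\subset E\times Q$ with*
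$$\alpha(E\setminus E')+\beta(Q\setminus Q')\le s(\varepsilon)\,\Big[(\alpha\otimes\beta)\big\{(i,j)\in E\times Q:|F_{ij}-a|>1/s(\varepsilon)\big\}\Big]^{1/2}.$$

*Proof.* Let $Z=\{(i,j)\in E\times Q:|F_{ij}-a|>\varepsilon\}$. Let $\theta$ be the least weight of a set of rows and columns covering $Z$. We must bound $\theta$, and may assume $\theta>0$. By the max-flow min-cut theorem, there is a measure $\pi$ on $Z$, of mass $\theta$, whose marginals are at most $\alpha$ and $\beta$.

Draw $s(\varepsilon)$ independent entries $(i_k,j_k)$ from $\pi/\theta$. Since (1) is excluded, there are always $k\ne l$ with $|F_{i_kj_l}-a|>1/s(\varepsilon)$. For $k\ne l$, the law of $(i_k,j_l)$ is at most $\theta^{-2}\alpha\otimes\beta$. A union bound gives
$$1\le s(\varepsilon)^2\theta^{-2}(\alpha\otimes\beta)\{|F-a|>1/s(\varepsilon)\}.\qquad\blacksquare$$

### A.2 Proof of Proposition 4.1

In this proof, the *mass* of a rectangle is its $\mu$-measure. For a rectangle $\Omega$ of positive mass, let $\mu_\Omega$ be $\mu$ conditioned on $\Omega$, with marginals $\alpha_\Omega,\beta_\Omega$. Let $\nu=(\alpha_\Omega+\beta_\Omega)/2$, a probability on the rows and columns of $\Omega$. We call $\Omega$ *expanding* if every real function $f$ on its rows and columns satisfies
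$$\iint|f(u)-f(v)|\,d\nu(u)\,d\nu(v)\le\frac4\kappa\int|f(i)-f(j)|\,d\mu_\Omega(i,j).\tag{4}$$

**Lemma A.2.** *Under (3), every rectangle of mass $x>0$ contains an expanding rectangle of mass at least $x^q$, where $q=2+2/\kappa$.*

*Proof.* Let $\Omega$ maximize $\psi(B)=\mu(B)/\omega(B)^{1+\kappa/2}$ among the subrectangles of positive mass. By (3), $x\le\psi(\Omega)\le\omega(\Omega)^{\kappa/2}$. Hence $\omega(\Omega)\ge x^{2/\kappa}$, and $\mu(\Omega)=\psi(\Omega)\,\omega(\Omega)^{1+\kappa/2}\ge x^q$.

Put $\theta=1/(1+\kappa/2)$, so that $1-\theta\ge\kappa/3$. By maximality, $\mu_\Omega(B)^\theta\le\omega(B)/\omega(\Omega)$ for every $B\subset\Omega$. Split the rows and columns of $\Omega$ into two sets $V,V'$. Let $y,y'$ be the $\mu_\Omega$-measures of the rectangles that they span, and let $z=1-y-y'$. Then $y^\theta+y'^\theta\le1$. Since $y^\theta\ge y+(1-\theta)y(1-y)$ on $[0,1]$,
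$$z\ge(1-\theta)\big[y(1-y)+y'(1-y')\big]\ge\frac{2\kappa}3yy'.$$
Consequently,
$$\nu(V)\nu(V')=(y+z/2)(y'+z/2)\le yy'+z/2\le2z/\kappa.$$
This is (4) for $f=\mathbf 1_V$. Integrating over the sets $V=\{f>t\}$ gives the general case. ∎

Now set
$$s_0=s(\varepsilon),\qquad\gamma=\frac\kappa{512s_0^3},\qquad s_1=s(\gamma),\qquad c_0=\frac{2\gamma}{s_1}.$$
Call $a\in\{1/s_1,2/s_1,\dots,1\}$ a *color*, and define the sets of entries
$$A_a=\{|F-a|\le1/s_1\},\qquad Z_a=\{|F-a|>\gamma\}.$$
The sets $A_a$ cover all entries. We attach two quantities to a color $a$ and a rectangle $\Omega$.

- $r_a(\Omega)$ is the largest $r\ge0$ for which $\Omega$ contains entries $(i_k,j_k)\in Z_a$, $1\le k\le r$, with $(i_k,j_l)\in A_a$ for all $k\ne l$. Since (1) is excluded, $r_a(\Omega)<s_1$.
- $w_a(\Omega)=(\mu\otimes\mu)\{((i,j),(i',j'))\in\Omega^2:(i,j')\in A_a\}=\mu(\Omega)^2(\alpha_\Omega\otimes\beta_\Omega)(A_a)$.

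Neither quantity can increase when $\Omega$ shrinks. The key step shows that an expanding rectangle has a large flat part unless one of them can be lowered.

**Lemma A.3.** *Let $\Omega$ be expanding, with mass $x$, and let $\rho\in(0,1)$. There is a rectangle $\Omega'\subset\Omega$ for which one of the following holds.*

(i) *$\Omega'$ is $\varepsilon$-flat and $\mu(\Omega')\ge x/2$.*

(ii) *$\mu(\Omega')\ge\rho c_0x/2$, and $r_a(\Omega')<r_a(\Omega)$ for some color $a$.*

(iii) *$\mu(\Omega')\ge c_0x/2$, and some color $a$ satisfies $w_a(\Omega)\ge c_0x^2$ and $w_a(\Omega')\le\rho$.*

*Proof.* Write $\alpha,\beta$ for $\alpha_\Omega,\beta_\Omega$. Draw two independent rows $i_0,i$ from $\alpha$. Then draw two columns $j,j'$ independently from $\mu_\Omega(\cdot\mid i)$. Let
$$\Lambda=\mathbb E|F_{i_0j}-F_{i_0j'}|,$$
and define $\Lambda'$ by exchanging the roles of rows and columns.

*Case 1: $\Lambda\vee\Lambda'\le4\gamma$.* For a fixed $i_0$, apply (4) to the function given by $f(j)=F_{i_0j}$ on columns and $f(i)=\sum_{j'}\mu_\Omega(j'\mid i)F_{i_0j'}$ on rows. Keep only the pairs of columns on the left, use Jensen's inequality on the right, and average over $i_0$. This gives
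$$\sum_{i_0,j,j'}\alpha_{i_0}\beta_j\beta_{j'}|F_{i_0j}-F_{i_0j'}|\le\frac{16\Lambda}\kappa\le\frac{64\gamma}\kappa.$$
The same holds with rows and columns exchanged. By the triangle inequality, the values of $F$ at two independent entries drawn from $\alpha\otimes\beta$ differ by at most $128\gamma/\kappa=1/(4s_0^3)$ on average. Hence some $a\in[0,1]$ satisfies $\int|F-a|\,d(\alpha\otimes\beta)\le1/(4s_0^3)$.

By Markov's inequality, $(\alpha\otimes\beta)\{|F-a|>1/s_0\}\le1/(4s_0^2)$. Lemma A.1 gives an $(a,\varepsilon)$-flat rectangle after removing rows and columns of total weight at most $1/2$. As $\alpha,\beta$ are the marginals of $\mu_\Omega$, (i) holds.

*Case 2: $\Lambda\vee\Lambda'>4\gamma$.* The conclusions are invariant under transposition, so assume $\Lambda>4\gamma$. Then $|F_{i_0j}-F_{i_0j'}|>2\gamma$ with probability at least $2\gamma$. On this event, $(i_0,j)\in A_a$ implies $(i_0,j')\in Z_a$, because $1/s_1\le\gamma$. Some color $a$ therefore satisfies
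$$\mathbb P\big[(i_0,j)\in A_a,\ (i_0,j')\in Z_a\big]\ge c_0.$$
Since $(i_0,j)$ has law $\alpha\otimes\beta$, we get $w_a(\Omega)\ge c_0x^2$.

Fix a value of $i_0$ for which the conditional probability is at least $c_0$. Let $Q_A$ and $Q_Z$ be the sets of columns $j$ of $\Omega$ with $(i_0,j)\in A_a$ and $(i_0,j)\in Z_a$ respectively. Then
$$\sum_i\alpha_i\,\mu_\Omega(Q_A\mid i)\,\mu_\Omega(Q_Z\mid i)\ge c_0.$$
Hence the set $E=\{i:\alpha_i>0,\ \mu_\Omega(Q_A\mid i)\ge c_0/2\}$ satisfies $\mu_\Omega(E\times Q_Z)\ge c_0/2$. For $j'\in Q_Z$, put $E_{j'}=\{i\in E:(i,j')\in A_a\}$.

Suppose that $\alpha(E_{j'})\ge\rho$ for some $j'\in Q_Z$. Then $\Omega'=E_{j'}\times Q_A$ has mass at least $\rho c_0x/2$. We have $(i_0,j')\in Z_a$, while $\{i_0\}\times Q_A$ and $E_{j'}\times\{j'\}$ lie in $A_a$. So $(i_0,j')$ can be added to any family of entries realizing $r_a(\Omega')$, and (ii) holds.

Otherwise, take $\Omega'=E\times Q_Z$. Then $w_a(\Omega')\le x^2(\alpha\otimes\beta)(A_a\cap\Omega')\le\rho$, and (iii) holds. ∎

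We now conclude, using the fact that the mass in (iii) does not depend on $\rho$. Start from any rectangle of mass at least $x>0$, and define
$$x_0=x^q,\qquad x_{k+1}=(c_0x_k/2)^q,\qquad\rho=c_0x_{s_1}^2/2,\qquad\Phi(x)=\rho c_0x_{s_1}/2.$$
By Lemma A.2, the rectangle contains an expanding $\Omega_0$ of mass at least $x_0$. Given $\Omega_k$, apply Lemma A.3. If (iii) occurs, choose an expanding $\Omega_{k+1}\subset\Omega'$ of mass at least $x_{k+1}$, and continue.

Suppose that (iii) occurs for all $k=0,\dots,s_1$. There are only $s_1$ colors, so the same color $a$ appears at two steps $k<l$. Then $c_0x_{s_1}^2\le w_a(\Omega_l)\le w_a(\Omega_{k+1})\le\rho$, which contradicts the choice of $\rho$.

Thus (i) or (ii) occurs at some step $k\le s_1$. We obtain a subrectangle of mass at least $\Phi(x)$ which either is $\varepsilon$-flat or has a strictly smaller value of $\sum_ar_a$. This sum is an integer in $[0,s_1^2)$. Starting from the whole matrix, we reach a flat rectangle after at most $s_1^2$ repetitions. Since $\Phi(x)\le x$, the proposition holds with $\delta$ equal to the $s_1^2$-th iterate of $\Phi$ at $1$. ∎

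### A.3 Proof of Corollary 4.2

The measures $\mu=\alpha\otimes\beta$ and $\omega=(\alpha+\beta)/2$ satisfy (3) with $\kappa=1$, by the inequality of arithmetic and geometric means. So there is a $\zeta$-flat rectangle of measure at least $\delta_1=\delta(s,\zeta,1)$. Its complement is a disjoint union of two rectangles, in each of which we repeat the argument with the conditioned measures. After $r$ rounds we have fewer than $2^r$ disjoint flat rectangles, and the uncovered measure is at most $(1-\delta_1)^r$. Choose $r$ so that this is at most $\zeta$. ∎

### A.4 Many errors produce a large rectangle of errors

**Lemma A.4.** *Let $\varepsilon\in(0,1]$ and $\eta=1/(4s(\varepsilon))$. There is $c=c(s,\varepsilon)>0$ with the following property. Let $B$ be a rectangle, let $a\in[0,1]$, and suppose that $Z=\{(i,j)\in B:|F_{ij}-a|>\varepsilon\}$ is nonempty. Then $B$ contains a rectangle $B^*$ with $|B^*|\ge c|Z|/L^6$ on which either $F\le a-2\eta$ everywhere or $F\ge a+2\eta$ everywhere.*

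*Proof.* Write $s_0=s(\varepsilon)$. Group the rows meeting $Z$ by the dyadic range of their number of entries in $Z$, and likewise the columns. Some pair of groups $E_1,Q_1$ satisfies $|Z_1|\ge|Z|/L^2$, where $Z_1=Z\cap(E_1\times Q_1)$. A row of $E_1$ has at most $2|Z|/|E_1|$ entries in $Z$, and similarly for columns. The marginals $\alpha,\beta$ of the uniform distribution on $Z_1$ therefore satisfy
$$\alpha_i\le2L^2/|E_1|,\qquad\beta_j\le2L^2/|Q_1|.$$

Any set of rows and columns covering $Z_1$ has weight at least $1$. Lemma A.1 thus gives $(\alpha\otimes\beta)\{|F-a|>1/s_0\}\ge s_0^{-2}$. Apply Corollary 4.2 to $E_1\times Q_1$ with accuracy $1/(4s_0^2)$, and let $J_0$ be the corresponding constant. One of the flat rectangles, $B^*$, meets $\{|F-a|>1/s_0\}$ and has measure at least $1/(2s_0^2J_0)$.

On $B^*$, the matrix $F$ varies by at most $1/(2s_0)$. So $F-a$ has a constant sign there, and $|F-a|\ge1/(2s_0)=2\eta$. Finally,
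$$|B^*|\ge\frac{|E_1||Q_1|}{8s_0^2J_0L^4}\ge\frac{|Z|}{8s_0^2J_0L^6}.\qquad\blacksquare$$

## Appendix B. Analysis of `FlatCover` (proof of Theorem 3.2)

Here $C$ denotes constants depending only on $s,\varepsilon,\kappa$. Let $G=(M-p+h)/(2h)$ and $W=Y-G$, so that $F=0\vee G\wedge1$.

### B.1 Validity of the tests

Let $\xi$ be the event that every rectangle $B$ satisfies
$$\Big|\sum_{(i,j)\in B}W_{ij}\Big|\le5\sqrt{\tau|B|\,\mathrm{per}(B)}+5\tau\,\mathrm{per}(B).\tag{5}$$

**Lemma B.1.** $\mathbb P(\xi)\ge1-N^{-3}$.

*Proof.* Let $y$ be an observation of $(i,j)$. Put $V=y-p+h$ and $v=\mathbb EV\in[-1,1]$. For $|z|\le1/\bar\sigma$, the inequality $e^t\le1+t+t^2$, valid for $t\le3/2$, gives
$$\mathbb Ee^{zV}\le e^{zv+z^2\sigma^2/2}\le1+zv+3z^2\bar\sigma^2.$$
Under either sampling scheme,
$$\mathbb E\exp(2z\lambda hW_{ij})\le\exp\big(\lambda(\mathbb Ee^{zV}-1-zv)\big)\le\exp(3\lambda\bar\sigma^2z^2).$$
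By Chernoff's bound, with probability at least $1-2e^{-t}$,
$$2\lambda h\Big|\sum_BW_{ij}\Big|\le2\sqrt{3\lambda\bar\sigma^2|B|t}+2\bar\sigma t.$$
With $t=5\,\mathrm{per}(B)\log N$, this implies (5). There are at most $N^m$ rectangles of perimeter $m$, and $2\sum_{m\ge2}N^{-4m}\le N^{-3}$. ∎

The rest of the analysis is deterministic on $\xi$, so no sample splitting is needed. A test $(S,\Delta)$ on $B$ is *valid* if $|\langle W,X\circ S\rangle|\le\Delta$ for all $X\in\Gamma(B)$.

**Lemma B.2.** *On $\xi$, the fine tests are valid on every rectangle. The coarse tests are valid whenever all the weights $\alpha_i,\beta_j$ are at most $1/D$.*

*Proof.* Grothendieck's inequality (see [19]) states that, for every real matrix $H$ and all vectors $x_i,y_j$,
$$\Big|\sum_{ij}H_{ij}\langle x_i,y_j\rangle\Big|\le2\max\big\{|f^\top Hg|:|f_i|\le\|x_i\|,\ |g_j|\le\|y_j\|\big\}.$$
At the cost of a further factor $4$, we may restrict to $f,g\ge0$. If $f,g$ have entries in $[0,1]$, put $E_t=\{f>t\}$ and $Q_{t'}=\{g>t'\}$. Then
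$$f^\top Wg=\int_0^1\!\!\int_0^1\sum_{E_t\times Q_{t'}}W_{ij}\,dt\,dt'.\tag{6}$$

For a fine test, $X\circ S\in\Gamma(B;u,v)$. So we must bound (6) for $f,g$ supported on the sides of $B$, with $\|f\|_2^2\le u$ and $\|g\|_2^2\le v$. We have $|E_t|\le N\wedge(u/t^2)$, whence $\int_0^1\sqrt{|E_t|}\,dt\le L\sqrt u$, and similarly for $g$. By (5), $|f^\top Wg|\le5L^2\sqrt{\tau muv}+5\tau m$. Multiplying by $8$ proves validity.

For a coarse test, apply Grothendieck's inequality to $H_{ij}=D^2\alpha_i\beta_jW_{ij}$ and $X\circ X'\in\Gamma(B)$. We must bound (6) for $f,g$ with entries in $[0,1]$ and $\|f\|_1,\|g\|_1\le D$. By (5) and the Cauchy–Schwarz inequality, $|f^\top Wg|\le5\sqrt{2\tau D^3}+10\tau D$. Multiplying by $8/D^2$ and using $\tau\le D$, we get at most $140\sqrt{\tau/D}=\zeta^3/J^2$. ∎

**Lemma B.3.** *Let $(S,\Delta)$ be a valid test on $B$.*

(a) *The zero matrix and the indicator of any $(a,t)$-flat subrectangle pass it at $(a,t)$.*

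(b) *Suppose that $F\le a-2t$ on the whole support of $S$, or that $F\ge a+2t$ on it. If $X\in\Gamma(B)$ passes the test at $(a,t)$, then $\langle X,S\rangle\le2\Delta/t$.*

*Proof.* We have $G\ge F$ where $F>0$, and $G\le F$ where $F<1$.

For (a), suppose that $a-t>0$. Then $G\ge a-t$ on the flat rectangle, so $\langle a-t-Y,X\circ S\rangle\le-\langle W,X\circ S\rangle\le\Delta$. The other constraint is symmetric.

For (b), suppose that $S\ne0$ and that $F\le a-2t$ on its support. Then $a-t>0$, and $G\le a-2t$ on that support. Hence $t\langle X,S\rangle\le\langle a-t-G,X\circ S\rangle\le2\Delta$. The other case is symmetric. ∎

### B.2 Analysis of `Cells`

**Lemma B.4.** *Assume that $\xi$ holds and that all $\alpha_i,\beta_j$ are at most $1/D$. Then the program in `Cells` is feasible. Moreover, one can choose a representative in each cell so that, writing $\bar i$ and $\bar j$ for the representatives of the cells of $i$ and $j$,*
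$$\sum_{ij}\alpha_i\beta_j|F_{ij}-F_{\bar i\bar j}|\le540\zeta.\tag{7}$$

*Proof.* All integrals are with respect to $\alpha\otimes\beta$. Let $(B_r)$ be the at most $J$ rectangles of Corollary 4.2.

*Feasibility.* Assign to each $B_r$ a value $a\in\{\zeta,\dots,1\}$ for which it is $(a,2\zeta)$-flat. Let $X^a$ be $J^{-1}$ times the sum of the indicators of the rectangles assigned to $a$. By Lemma B.3(a) and convexity, these matrices solve the program.

*Accuracy of $\tilde F$.* Any solution satisfies, entrywise,
$$|\tilde F-F|\le J\sum_aX^a|a-F|+\Big(1-J\sum_aX^a\Big).$$
The last term has integral at most $\zeta$. In the first term, the entries outside the $B_r$ contribute at most $\zeta$. The pairs $(a,r)$ with $|F-a|\le6\zeta$ on all of $B_r$ contribute at most $6\zeta$ in total.

For any other pair, $F-a$ has a constant sign on $B_r$ and $|F-a|\ge4\zeta$ there. Lemma B.3(b), applied to the coarse test with $X'=\mathbf 1_{B_r}$, gives $\int_{B_r}X^a\le\zeta^2/J^2$. There are at most $J/\zeta$ such pairs, so they contribute at most $\zeta$. Altogether, $\int|\tilde F-F|\le9\zeta$.

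*Clustering.* Given a partition of the rows, define the *spread* of a matrix $H$ as $\mathbb E|H_{ij}-H_{i'j}|$. Here $(i,j)\sim\alpha\otimes\beta$, and $i'$ is drawn from $\alpha$ conditioned on the cell of $i$. Since $(i',j)$ also has law $\alpha\otimes\beta$, the spreads of $F$ and $\tilde F$ differ by at most $18\zeta$.

The row sets of the $B_r$ generate a partition with at most $2^J$ cells. For this partition, $(i,j)\in B_r$ implies $(i',j)\in B_r$. So $F$ has spread at most $3\zeta$, and $\tilde F$ has spread at most $21\zeta$. Choosing a random center in each cell shows that the optimal $k$-median cost is at most $21\zeta$.

The computed partition thus has cost at most $126\zeta$. For that partition, $\tilde F$ has spread at most $252\zeta$ by the triangle inequality, and $F$ has spread at most $270\zeta$. The same holds for the columns.

Draw the representatives independently from $\alpha$ or $\beta$ conditioned on each cell, and arbitrarily in cells of weight zero. Since $|F_{ij}-F_{\bar i\bar j}|\le|F_{ij}-F_{\bar ij}|+|F_{\bar ij}-F_{\bar i\bar j}|$, the bound (7) holds in expectation, hence for some choice. ∎

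### B.3 Analysis of `FindRectangle`

**Lemma B.5.** *On $\xi$, if $|U|\ge DN^{1+\kappa}$, then `FindRectangle`$(U)$ returns a pair $(a,\hat B)$, and*
$$\#\{(i,j)\in\hat B:|F_{ij}-a|>\varepsilon\}\le CL^{10}\tau N^{1+\kappa}\,\frac{|U\cap\hat B|}{|U|}.$$

*Proof.* Step 3 increases the ratio $|U\cap B|/\mathrm{per}(B)^{1+\kappa}$. So at all times, with $m=\mathrm{per}(B)$,
$$|U\cap B|\ge\frac{m|U|}{N^{1+\kappa}}\ge mD.\tag{8}$$
Each row and column of $B$ has at most $m$ entries. Hence $\alpha_i,\beta_j\le1/D$, and Lemma B.4 applies to every call of `Cells`. From now on, $B$ is the rectangle with which Step 4 is reached.

*Step 4 has a solution.* Consider the submatrix of $F$ on the representatives of Lemma B.4. Give each of its entries the $\mu$-mass of the corresponding pair of cells. Give each of its rows and columns the size of the corresponding cell divided by $m$. These two probabilities satisfy (3), because Step 3 found no rectangle.

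By Proposition 4.1, there is a cellular $B'$ with $\mu(B')\ge\delta$ on which $F_{\bar i\bar j}$ is within $1/(4s')$ of a constant. It is then within $1/(2s')$ of one of the values $a$ tried in Step 4. By (7) and Markov's inequality,
$$(\alpha\otimes\beta)\{(i,j)\in B':|F_{ij}-a|>1/s'\}\le1080s'\zeta.$$
Recall that $s'=s(\eta)$. By Lemma A.1, $B'$ becomes $(a,\eta)$-flat after removing rows and columns of total weight at most $s'\sqrt{1080s'\zeta}\le\delta/8$. Let $X$ be the indicator of the remaining rectangle, and let $f,g$ be the indicators of the removed rows and columns. By Lemma B.3(a), this is a solution.

*Every solution is accurate.* The rows and columns discarded in Step 5 have total weight at most $\delta/2$. So $\mu(\hat B)\ge\delta/2$, and (8) gives
$$m\le\frac2\delta N^{1+\kappa}\frac{|U\cap\hat B|}{|U|}.\tag{9}$$

Let $Z=\{(i,j)\in\hat B:|F_{ij}-a|>\varepsilon\}$, and assume that it is nonempty. Let $B^*\subset\hat B$ be the rectangle given by Lemma A.4, with $u$ rows and $v$ columns. We have $X\ge1/2$ on $\hat B$. Lemma B.3(b), applied to the fine test $S=\mathbf 1_{B^*}$, yields
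$$\frac{uv}2\le\frac{80L^2}\eta\big(\sqrt{\tau muv}+\tau m\big).$$
Hence $uv\le CL^4\tau m$, and so $|Z|\le CL^{10}\tau m$. We conclude by (9). ∎

### B.4 Conclusion

Work on $\xi$, and let $U_1\supset U_2\supset\cdots$ be the successive values of $U$. Fewer than $DN^{1+\kappa}\le C\tau N^{1+\kappa}$ entries remain uncovered at the end. By Lemma B.5, the number of covered entries with $|\hat F_{ij}-F_{ij}|>\varepsilon$ is at most
$$CL^{10}\tau N^{1+\kappa}\sum_r\frac{|U_r|-|U_{r+1}|}{|U_r|}\le CL^{10}\tau N^{1+\kappa}\sum_{k=1}^{nd}\frac1k\le CL^{11}\tau N^{1+\kappa}.$$
Since $\tau=\bar\sigma^2L/(\lambda h^2)$, this proves Theorem 3.2. ∎

## Appendix C. Proof of the lower bound

Suppose that a polynomial-time estimator has risk $O(n^{3/2-\gamma})$, where we may take $\gamma<1$. We hide the planted clique among many artificial communities. The estimator cannot tell which community is the planted one, so it must recover that one too.

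**The reduction.** We are given a graph on $m$ vertices, which may contain a planted clique of size $k=\lceil m^{1/2-\gamma/2}\rceil$. Set
$$n=\lfloor m/\log m\rfloor,\qquad\rho=k/m,\qquad K=\lceil1/\rho\rceil,\qquad q=\frac\rho{1+(K-1)\rho}\in[\rho/2,\rho].$$
Thus $nq=n^{1/2-\gamma/2+o(1)}$. Choose $2n$ distinct vertices at random, and use $n$ as rows and $n$ as columns. Independently, give each of them the artificial label $\ell$ with probability $q$, for each $\ell\in\{2,\dots,K\}$, and no artificial label otherwise.

Define a binary matrix $A$ as follows. If neither $i$ nor $j$ has an artificial label, $A_{ij}$ records whether they are adjacent. If they have the same artificial label, $A_{ij}=1$. In all other cases, $A_{ij}$ is a fresh fair bit.

We now turn $A$ into data. In (S1), the observation of $(i,j)$ is $a+(b-a)(2A_{ij}-1)$. It lies in $[-1,2]$. It has mean $b$ if $A_{ij}$ is surely $1$, and mean $a$ if $A_{ij}$ is a fair bit.

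In (S2), first draw the Poisson numbers of observations. With probability $1-o(1)$, they are all at most $\log n$. For a given entry, let $P_a,P_b$ be the Gaussian laws of its vector of observations when the mean is $a$ or $b$, and let $T=dP_b/dP_a$. Under $P_b$, $\log T$ has law $\mathcal N(\varsigma^2/2,\varsigma^2)$ with $\varsigma^2\le\log^{-2}n$. So $P_b(T>2)\le n^{-3}$ for large $n$.

If $A_{ij}=1$, sample from $P_b$. If $A_{ij}=0$, sample repeatedly from $P_a$ and accept with probability $(1-T/2)_+$. Each trial succeeds with probability at least $1/2$, and the accepted law is proportional to $(2P_a-P_b)_+$. Hence a fair bit produces a law within $O(n^{-3})$ of $P_a$ in total variation.

**The test.** Run the estimator on these data, and replace $\hat R$ by $1-\hat R$ if $b<a$. Declare that a clique is present if there are a row $i$ and a column $j$ with the following property: the sets $\{i':\hat R_{i'j}=1\}$ and $\{j':\hat R_{ij'}=1\}$ both have size at least $nq/2$, and the input graph has density at least $3/4$ between them.

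**Without a clique.** By Hoeffding's inequality, the probability that any such pair of sets exists is at most $\sum_{u,v\ge nq/2}n^{u+v}e^{-uv/8}=o(1)$.

**With a clique.** Drawing $2n$ times from a two-color urn with $m$ balls, with or without replacement, gives laws at total variation distance $O(n/m)$ [23]. So, up to an error $o(1)$, the chosen vertices belong to the clique independently with probability $\rho$.

Give a vertex without artificial label the label $1$ if it is in the clique, and the label $0$ otherwise. Since $\rho(1-(K-1)q)=q$, the labels are independent and each of $1,\dots,K$ has probability $q$. Let $M^0_{ij}=b$ if $i$ and $j$ share a nonzero label, and $M^0_{ij}=a$ otherwise. Up to an error $o(1)$ in total variation, and given the labels, the data follow (S1) or (S2) with mean $M^0$. The law of this experiment is invariant under permutations of the labels $1,\dots,K$.

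The matrix $M^0$ is obtained by deleting and duplicating rows and columns of the $(K+2)\times(K+2)$ matrix with diagonal $b$ and off-diagonal $a$. So some $M\in\mathbb C$ is entrywise within $n^{-3}$ of it. For large $n$, no entry of $M$ lies in $(p-h,p+h)$.

Replacing $M^0$ by $M$ changes the law of the data by $o(1)$ in total variation. This is immediate in (S2). In (S1), we reach the mean $M_{ij}$ by replacing the observation by $-1$ or $2$ with probability at most $n^{-3}$. The resulting noise has range at most $3$, so it is admissible.

By the assumed risk bound and Markov's inequality, with probability $1-o(1)$, the matrix $\hat R$ differs from $\mathbf 1\{M^0=b\}$ in at most $n^{3/2-0.9\gamma}$ entries. By the invariance of the labels and Markov's inequality again, with probability $1-o(1)$, the number of these errors in the rows or columns of label $1$ is at most
$$n^{3/2-0.8\gamma}/K=n^{1-1.3\gamma+o(1)}=o\big((nq)^2\big).$$

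The sets $E_1$ and $Q_1$ of rows and columns of label $1$ have size $(1+o(1))nq$ with probability $1-o(1)$. So some row in $E_1$ and some column in $Q_1$ each contain $o(nq)$ errors. They recover $Q_1$ and $E_1$ up to $o(nq)$ elements. The graph is complete between $E_1$ and $Q_1$, so the test declares a clique.

Both error probabilities vanish, which contradicts the planted clique hypothesis. ∎

## Appendix D. Proofs of the remaining results

**Proof of Lemma 2.1.** Suppose that there is no common modulus. Then, for some $\varepsilon$ and every integer $t\ge2/\varepsilon$, the model contains a $t\times t$ matrix whose off-diagonal entries are within $1/t$ of some $a_t$, and whose diagonal entries are at distance more than $\varepsilon$ from $a_t$. By the pigeonhole principle, $\lfloor\sqrt t\rfloor$ of the diagonal entries are within $1/\lfloor\sqrt t\rfloor$ of one of them, $b_t$. Along a subsequence, $(a_t,b_t)$ converges to some $(a,b)$ with $|a-b|\ge\varepsilon$. The corresponding submatrices show that the model contains a block model. ∎

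**Proof of Theorem 3.3.** Part 2 is Theorem 3.1. For Part 1, use Lemma 2.1 and apply Theorem 3.2 to $F=F_{1/2,1/2}(M)=M$, with accuracy $\varepsilon=h/2$ and an exponent smaller than $\kappa$. Take $\hat R_{ij}=\mathbf 1\{\hat F_{ij}\ge p\}$. Every misclassified entry has $|\hat F_{ij}-M_{ij}|>\varepsilon$. The exceptional event adds at most $ndN^{-3}\le1$ to the risk. ∎

**Proof of Corollary 3.4.** Least squares over a finite class $\mathcal F$ has squared risk $O(\sigma^2(1+\log|\mathcal F|))$, which gives the first claim. For the second, apply Theorem 3.2 to $F=M$, with $\varepsilon$ less than half the smallest gap between two values, and round $\hat F$ to the nearest value. The third follows from Theorem 3.1, because $\mathrm{err}_{p,h}(\mathbf 1\{\hat M\ge p\})\le h^{-2}\|\hat M-M\|_F^2$. ∎

**Proof of Corollary 3.5.** We claim that $F=F_{p,h}(M)$ has modulus $s(\varepsilon)=2k\vee\lceil2/\varepsilon\rceil$. In a pattern (1), some $k$ diagonal entries lie on the same side of $a$. Thresholding $F$ at $a+\varepsilon$ or $a-\varepsilon$, according to the side, produces a $k\times k$ identity or its complement. The threshold lies in $(0,1)$, so it corresponds to a level $t$ of $M$ with $|t-p|<h$. This is excluded, which proves the claim. Now apply Theorem 3.2 with $\varepsilon=1/3$, and take $\hat R=\mathbf 1\{\hat F\ge1/2\}$.

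In the hidden-type model, two of any $T^2+1$ diagonal entries lie in the same block. They would give two non-nested rows in a level set of that block, which is impossible for a permuted bi-isotonic matrix. ∎

**Proof of Corollary 3.6.** Each of the $r$ comparison matrices is determined by an ordering of $2n$ numbers. So the model has at most $((2n)!)^r$ matrices of size $n\times n$. As it has finitely many values, it contains a block model if and only if it contains exact diagonal patterns of all sizes, for some $a\ne b$.

Suppose that all nonempty sets $\varphi^{-1}(a)$ are subcubes. Consider a pattern of size $r+1$ with off-diagonal value $a$ and diagonal value $b\ne a$. Each diagonal entry violates one of the at most $r$ coordinate constraints defining $\varphi^{-1}(a)$. Two of them violate the constraint on the same coordinate $c$, which all off-diagonal entries satisfy. The matrix $(\mathbf 1\{x_{ic}\ge y_{jc}\})$ then has two non-nested rows, a contradiction.

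Conversely, suppose that a nonempty set $V=\varphi^{-1}(a)$ is not a subcube. Then it is not closed under flipping the coordinates that are nonconstant on $V$. So there are $u,u'\in V$ and a coordinate where they differ, such that flipping this coordinate of $u$ gives a point $w\notin V$. In particular, $w_c=u_c$ whenever $u_c=u'_c$.

Define $K$ experts and $K$ questions as follows.

- If $u_c=u'_c$, put $x_{ic}=u_c$ and $y_{jc}=1/2$.
- Otherwise, put $x_{ic}=(u_c-u'_c)\,i$ and $y_{jc}=(u_c-u'_c)\,j+1/2-w_c$.

The vector of comparisons equals $u$ for $i>j$, equals $u'$ for $i<j$, and equals $w$ for $i=j$. The matrix therefore has $a$ off the diagonal and $\varphi(w)\ne a$ on it, for every $K$. ∎
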